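# When Principal Manifolds Overfit: Sharp Thresholds for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for regularized principal manifolds rest on the agreement of empirical and expected quantization errors. We determine where this agreement ends for the Gaussian kernel. The kernel width, the latent dimension $D$ and the data dimension $d>D$ are fixed, and the manifold is not confined to the region containing the data. Let $N$ be the number of kernel nodes on a regular grid, or $(\log\Lambda/\log\log\Lambda)^D/D!$ for a regularization budget $\Lambda$.

For $m$ points drawn from a bounded density on a cube, the least expected squared error has order $N^{-2/(d-D)}$. The least training error is of smaller order if and only if $N\log N/m\to\infty$. With high probability it equals $m^{-2/(d-D-d\gamma)+o(1)}$ when $N/m\to\gamma\in(0,1-D/d)$, and it is zero when $\gamma>1-D/d$. For a normalized squared loss truncated at the scale of the optimal error, the worst-case uniform deviation has exact order $\min\{1,\sqrt{N\log N/m}\}$.

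**Keywords:** Principal Manifolds, Gaussian Kernels, Lower Bounds, Uniform Convergence, Interpolation, Hypergraph Matchings

## 1. Introduction

In linear regression the optimism of the training error is simple to describe. With $N$ basis functions and $m\ge N$ observations from a correct model, the expected training error is $1-N/m$ times the noise variance. A principal manifold has more freedom, because it also chooses the latent point at which each observation is fitted.

Smola et al. (2001) control this freedom with a kernel regularizer and bound the resulting optimism by covering numbers. For a fixed Gaussian class their rate is nearly $m^{-1/2}$. To reduce the quantization error, however, the class has to grow with the sample. This raises two questions.

- How large can the class become before uniform convergence fails? We show that $m$ must be at least of order $N\log N$, where $N$ is the effective number of basis functions, if errors are to be resolved at their natural scale. An upper bound of the same order holds for every distribution on the cube (Theorem 10).

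- What happens beyond that point? For data with a bounded density and $N/m\to\gamma>0$, the least training error is
$$m^{-2/(d-D-d\gamma)+o(1)}.$$
The exponent diverges at $\gamma=1-D/d$, above which the sample can be interpolated. The expected error of every manifold in the class remains at least of order $m^{-2/(d-D)}$ (Theorem 8).

For example, a plane curve with $m/4$ Gaussian nodes can reach training error $m^{-4+o(1)}$, although its expected error is at least of order $m^{-2}$. The results concern global optima in fixed dimensions. As in the algorithm of Smola et al., the range of the manifold is unconstrained.

Section 2 defines the classes, and section 3 relates them to polynomials. Lower bounds on the errors follow from a dimension count (section 4). The matching constructions divide the sample into groups that lie unusually close to polynomial patches (section 5). Section 6 combines the two, and section 7 discusses earlier work. Three longer proofs are in the appendix.

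## 2. The Quantization Problem

Fix $1\le D<d$ and $\sigma>0$, and put $s:=d-D$ and $\mathcal Z:=[-1,1]^D$. The data $x_1,\dots,x_m$ are drawn iid from a distribution $\mu$ on $[0,1]^d$. We call $\mu$ *regular* if it has a bounded density. For continuous $f:\mathcal Z\to\mathbb R^d$ let
$$\rho_f(x):=\min_{z\in\mathcal Z}\|x-f(z)\|,\qquad R[f]:=\int\rho_f^2\,d\mu,\qquad R_{\rm emp}[f]:=\frac1m\sum_{i=1}^m\rho_f(x_i)^2 .$$
The infima of $R$ and $R_{\rm emp}$ over a class $\mathcal F$ are denoted by $R^*$ and $R^*_{\rm emp}$. Constants $c,C>0$ may depend on $d,D,\sigma$, the density bound and other fixed parameters, but never on $m$ or $N$.

The kernel is $k(z,z')=\exp(-\|z-z'\|^2/2\sigma^2)$. Throughout, $\mathcal F$ is either of the following classes. Each comes with a degree $n$, a polytope $K$ and an *effective size* $N:=n^D\operatorname{vol}K$.

**Example 1 (Grid Expansions)** *Let $z_1,\dots,z_M$ be the equispaced grid in $\mathcal Z$ with $n$ points per side, and let $\mathcal F$ consist of all maps $\sum_i\alpha_ik(z_i,\cdot)$ with $\alpha_i\in\mathbb R^d$. Put $K:=[0,1]^D$, so that $N=M$.*

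**Example 2 (Regularization Balls)** *Let $H$ be the reproducing kernel Hilbert space of $k$, let $Q[f]:=\frac12\sum_{j=1}^d\|f_j\|_H^2$, and let $\mathcal F=\mathcal F_\Lambda:=\{f:Q[f]\le\Lambda\}$. Put $n:=\log\Lambda/\log\log\Lambda$ and $K:=\{y\ge0:\sum_ly_l\le1\}$, so that $N=n^D/D!$.*

Smola et al. (2001) compute with expansions of the first kind and state their rates for the second.

Write $\Pi_t$ for the span of the monomials $z^a$ with $a\in tK$. Both classes are built from functions
$$f(z)=w(z)\,P(\chi(z)),\qquad P\text{ a polynomial map}.\tag{1}$$
In Example 1 take $\beta:=2/((n-1)\sigma^2)$ and
$$w(z):=\prod_le^{-(z_l+1)^2/2\sigma^2},\qquad \chi(z)_l:=\frac{e^{\beta z_l}-\cosh\beta}{\sinh\beta}.$$
Expanding the squares in $k(z_i,z)$ shows that $\mathcal F$ is exactly the set of functions (1) with $P\in\Pi_{n-1}^d$.

In Example 2 take $w(z):=e^{-\|z\|^2/2\sigma^2}$ and $\chi(z):=z$. The power series of $e^{\langle z,z'\rangle/\sigma^2}$ gives $\|wz^a\|_H^2\le\sigma^{2|a|}a!$. Moreover,
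$$\log\Lambda=n\log n+O(n\log\log n).\tag{2}$$

In both cases $\chi$ is a homeomorphism of $\mathcal Z$, and $w\circ\chi^{-1}$ is Lipschitz and bounded away from $0$ and $\infty$, uniformly for large $n$. Also, for fixed $\eta,A>0$ and large $n$,
$$P\in\Pi^d_{(1-\eta)n}\text{ with coefficients at most }e^{An}\quad\Longrightarrow\quad w\cdot(P\circ\chi)\in\mathcal F.\tag{3}$$
For Example 2 this follows from (2), since $Q[f]\le e^{O(n)}n^{(1-\eta)n}$.

## 3. From Kernels to Polynomials

### 3.1 Approximating the Class

**Proposition 1 (Polynomial Approximation)** *For large $N$ and $0<\varepsilon\le e^{-n}$ there is a linear space $L$ of polynomials of degree at most $C\log(1/\varepsilon)$ with the following property. For each $f\in\mathcal F$ some $g\in L^d$ satisfies*
$$|\min(\rho_f,\sqrt d)-\min(\rho_g,\sqrt d)|\le\varepsilon\quad\text{on }[0,1]^d.$$
*For $\varepsilon=e^{-n}$ one can take $\dim L\le(1+o(1))N$.*

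**Proof** In Example 1, each univariate factor of $w\circ\chi^{-1}$ is holomorphic and uniformly bounded on the complex disc of radius 3 when $n$ is large. Truncate its Taylor series at degree $j$, and call the product of the truncations $E$. For $f$ as in (1), the polynomial $g:=EP$ satisfies
$$\|f(z)-g(\chi(z))\|\le C3^{-j}\min\{\|f(z)\|,\|g(\chi(z))\|\}$$
for large $j$. Only image points of norm at most $2\sqrt d$ affect the truncated distances. We may therefore take $j=\lceil\log(1/\varepsilon)\rceil$ and $L:=E\,\Pi_{n-1}$, which has dimension $N$.

In Example 2, the reproducing property bounds every $j$th derivative of $f$ in a unit direction by $\sqrt{2\Lambda\,(2j-1)!!}\,\sigma^{-j}$. The Taylor polynomial of degree less than $j$ thus has uniform error at most
$$\big(2\Lambda\,(2D/\sigma^2)^j/j!\big)^{1/2}.$$
By (2), this is at most $e^{-j}$ whenever $j\ge n(1+(\log n)^{-1/2})$. Take the least such $j$ with $j\ge\log(1/\varepsilon)$, and let $L$ consist of all polynomials of degree less than $j$. ■

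### 3.2 Gluing Patches

Call an element of $\Pi_q^d$ a *patch*, and put $N_q:=(q+D)^D\operatorname{vol}K$. One manifold can reproduce about $N/N_q$ unrelated patches. Since $N_q\sim\dim\Pi_q$ as $q\to\infty$, almost no parameters are wasted.

**Proposition 2 (Gluing)** *Fix $q\in\mathbb N$, $B\ge1$ and $\eta\in(0,1)$. Let $N$ be large, $J\le(1-\eta)N/N_q$ and $e^{-n}\le\varepsilon\le1$. There are continuous maps $\iota_1,\dots,\iota_J:[-B,B]^D\to\mathcal Z$ and a linear map $(p_1,\dots,p_J)\mapsto f$ on $(\Pi_q^d)^J$ such that, whenever all coefficients of the $p_i$ are bounded by $B$,*
$$f\in\mathcal F,\qquad \sup_{\mathcal Z}\|f\|\le(N/\varepsilon)^C,\qquad \sup_{i,u}\|f(\iota_i(u))-p_i(u)\|\le\varepsilon .$$

**Proof** Put $\ell:=\lfloor(1-\eta/(2D))\,n/(q+D)\rfloor$, so that $\ell^D\ge J$. Index the patches by $i\in\{1,\dots,\ell\}^D$, setting unused ones to zero.

Let $t_1,\dots,t_\ell$ be the zeros of the Chebyshev polynomial $T_\ell$. They have distance at least $c\ell^{-2}$ from $\pm1$. Their Lagrange polynomials
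$$L_j(v)=\frac1\ell\Big(1+2\sum_{r=1}^{\ell-1}T_r(t_j)T_r(v)\Big)$$
have coefficients $e^{O(\ell)}$. On $[-1,1]$ they satisfy $|L_j|\le2$ and, by Markov's inequality for polynomials, $|L_j'|\le2\ell^2$.

Set $\tau:=\varepsilon\ell^{-D-2q-3}$ and, for $0\le a\le q$,
$$H_{j,a}(v):=L_j(v)^{a+1}\Big(\frac{v-t_j}{\tau}\Big)^a .$$
This polynomial has degree at most $\ell(a+1)$. For $|u|\le B$ we have $L_j(t_{j'}+\tau u)=\delta_{jj'}+O(\ell^2\tau)$, and hence
$$H_{j,a}(t_{j'}+\tau u)=\delta_{jj'}u^a+O(\ell^{2q+2}\tau).\tag{4}$$

Write $p_i(u)=\sum_ap_{i,a}u^a$ and $\mathbf t_i:=(t_{i_1},\dots,t_{i_D})$. Define $f$ by (1) with
$$P(v):=\sum_i\frac1{w(\chi^{-1}(\mathbf t_i))}\sum_ap_{i,a}\prod_{l=1}^DH_{i_l,a_l}(v_l),\qquad \iota_i(u):=\chi^{-1}(\mathbf t_i+\tau u).$$
By (4) the error is $O(\ell^{D+2q+2}\tau)\le\varepsilon$, and clearly $\sup\|f\|\le C\ell^D\tau^{-Dq}$. Since $(1,\dots,1)\in DK$, we have $P\in\Pi^d_{\ell(q+D)}$. Its coefficients are $e^{O(n)}$, so (3) gives $f\in\mathcal F$. ■

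## 4. Lower Bounds on the Errors

### 4.1 Volumes of Neighborhoods

A set on which many polynomials vanish must have a small neighborhood. The following version of this principle loses only a constant factor per coordinate, so it can be applied to the whole sample at once.

**Proposition 3 (Volume from Dimension)** *Let $V\subset\mathbb R^r$ and let $\ell\ge3$ be odd. Let $h$ be the dimension of the space of restrictions to $V$ of polynomials of degree less than $\ell$ in each variable. The points of $[0,1]^r$ within sup-distance $3/\ell$ of a point of $V$ occupy volume at most $63^rh\,\ell^{-r}$.*

**Proof** Divide $[-1,2]^r$ into cells of side $3/\ell$. Choose a point of $V$ in each of the $T$ cells that $V$ meets. The function
$$\psi(t):=\frac{\sin(\ell\arcsin t)}{\ell t}$$
is an even polynomial of degree $\ell-1$. It satisfies $\psi(0)=1$ and $|\psi(t)|\le\min\{1,1/(\ell|t|)\}$ on $[-1,1]$.

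On the chosen points form the symmetric matrix $G_{xy}:=\prod_j\psi((x_j-y_j)/3)$. It has rank at most $h$ and trace $T$. Summing over the offsets between cells, each row has squared norm at most $(3+2\sum_{j\ge1}j^{-2})^r\le7^r$. Cauchy–Schwarz for the eigenvalues gives $T^2\le h\,7^rT$. The neighborhood in question is covered by $T$ cubes of side $9/\ell$. ■

### 4.2 Expected and Empirical Errors

**Proposition 4 (Error Lower Bounds)** *Let $\mu$ be regular and $N$ large.*

1. *There is $c_0>0$ such that $\mu\{\rho_f\le c_0N^{-1/s}\}\le\frac12$ for all $f\in\mathcal F$.*
2. *Fix $\eta\in(0,\frac12]$, and suppose that $\xi:=\frac{(1+\eta)dN}{(1-\eta)m}\le s-\eta$. With probability at least $1-2^{-m/2}$,*
$$R^*_{\rm emp}\ge c\,N^{-2/(s-\xi)} .$$

**Proof** Take $L$ from Proposition 1 with $\varepsilon=e^{-n}$. The odd integer $\ell$ below is at most a power of $N$. Thus $\rho_f(x)\le1/\ell$ implies $\rho_g(x)\le2/\ell$ for the approximating $g\in L^d$.

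For part 1, apply Proposition 3 to $V=g(\mathcal Z)$. Composition with $g$ produces polynomials of degree at most $Cn\ell$ in $D$ variables, so $h\le CN\ell^D$. Hence $\mu\{\rho_f\le1/\ell\}\le CN\ell^{-s}$. Choose $\ell$ to be a sufficiently large multiple of $N^{1/s}$.

For part 2, put $m':=\lceil(1-\eta)m\rceil$ and $\nu:=d\dim L\le\xi m'$. If $R_{\rm emp}[f]<\eta\ell^{-2}$, at least $m'$ observations have $\rho_f\le1/\ell$. Some $m'$-tuple of observations is then within sup-distance $2/\ell$ of
$$V:=\{(g(\zeta_1),\dots,g(\zeta_{m'})):g\in L^d,\ \zeta_i\in\mathcal Z\}.$$

Substitute this parameterization into a polynomial of degree less than $\ell$ in each of $dm'$ variables. The result has degree at most $Cn\ell$ in each $\zeta_i$, and total degree at most $dm'\ell$ in the $\nu$ coefficients of $g$. Therefore
$$h\le(CN\ell^D)^{m'}\binom{dm'\ell+\nu}{\nu}\le(CN\ell^D)^{m'}\,\ell^\nu e^{dm'+\nu},$$
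where we used $\binom a\nu\le\ell^\nu(1+1/\ell)^a$.

Proposition 3, the density bound and a union bound over at most $2^m\le4^{m'}$ index sets give
$$\Pr\{R^*_{\rm emp}<\eta\ell^{-2}\}\le\big(CN\ell^{-(s-\xi)}\big)^{m'} .$$
Let $\ell$ be the least odd integer exceeding $(2CN)^{1/(s-\xi)}$. ■

## 5. Fitting the Sample

### 5.1 Flats with Too Many Points

Flat patches already produce overfitting when $m=o(N\log N)$. We inspect thin tubes in many directions and keep those that happen to be crowded.

**Proposition 5 (Onset of Overfitting)** *Let $\mu$ be regular, $N\to\infty$ and $1\le m=o(N\log N)$. Then $N^{2/s}R^*_{\rm emp}\to0$ in probability. This remains true if the infimum is restricted to maps with $\sup\|f\|\le N^C$, for a suitable $C$.*

**Proof** We use Proposition 2 with $q=1$, $B=2$, $\varepsilon=N^{-2}$ and $J=\lfloor N/(2N_1)\rfloor$. If $m\le J$, one constant patch per observation suffices. Assume therefore that $m>J$.

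Let $A$ bound the density. By thinning, with probability tending to one the sample can be embedded in a Poisson process of intensity $2Am$ on the cube. Fix a large number $\Gamma$, and put
$$\ell:=\lceil\Gamma N^{1/s}\rceil,\qquad t:=2Am\ell^{-s},\qquad b:=\lceil\Gamma^2m/N\rceil,\qquad p:=\Pr\{\mathrm{Poisson}(t)\ge b\}.$$
Both $t$ and $b$ have order $m/N=o(\log N)$. Thus $p\ge e^{-t}(t/b)^b=N^{-o(1)}$, and $S:=\lceil\Gamma/p\rceil=N^{o(1)}$. In the rest of the proof $C$ does not depend on $\Gamma$.

Write $x=(u,y)\in[0,1)^D\times[0,1)^s$. For each slope $\alpha=j/(2S)$ with $1\le j\le S$, partition the cube into *tubes* according to the cell of the $1/\ell$ grid that contains $y-\alpha u_1e_1$ modulo 1. A tube has volume $\ell^{-s}$ and lies within $\sqrt s/\ell$ of the union of two affine patches. On the intersection of two tubes with different slopes, $u_1$ is confined to a set of measure at most $4S/\ell$. That intersection therefore contains a point of the process with probability at most $4St/\ell$.

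Call a tube *rich* if it contains more than $b$ points. For each slope, the expected number of points in rich tubes is $2Amp$. So the expected number of rich tubes is at most $2AmpS/(b+1)\le CN/\Gamma$.

For fixed $x$, let $Z$ count the tubes through $x$ that contain at least $b$ points of the process. Then $\mathbf EZ=Sp\ge\Gamma$. Counts in disjoint sets are independent, so
$$\operatorname{Var}Z\le\mathbf EZ+4S^3t/\ell=\mathbf EZ+o(1).$$
Hence $\Pr\{Z=0\}\le2/\Gamma$ for large $N$. By the Mecke formula, the expected number of points in no rich tube is at most $Cm/\Gamma$.

With probability at least $1-C/\sqrt\Gamma$ there are thus at most $J/4$ rich tubes, and at most $m/\sqrt\Gamma$ points outside them. Spend at most $J/2$ patches on the rich tubes. Spend the others on parallel flats $u\mapsto(u,y_0)$ that come within $CN^{-1/s}$ of every point of the cube. The glued manifold has
$$R_{\rm emp}[f]\le C(\Gamma^{-2}+\Gamma^{-1/2})N^{-2/s}+CN^{-4}.$$
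Since $\Gamma$ is arbitrary, the claim follows. ■

### 5.2 Patches of High Degree

The exact exponent requires patches that use nearly all their parameters. Define
$$\Psi_b:\Pi_q^d\times(\mathbb R^D)^b\to(\mathbb R^d)^b,\qquad \Psi_b(p,\zeta):=(p(\zeta_1),\dots,p(\zeta_b)),$$
and let $\kappa_b$ be $db$ minus the maximal rank of its differential. This is the codimension of the set of $b$-tuples lying on a patch. Each point imposes $s$ conditions on $d\dim\Pi_q$ coefficients, and this parameter count turns out to be asymptotically correct.

**Proposition 6 (Interpolation by Patches)** *There are integers $b_q$ with $b_q/N_q\to d/s$ as $q\to\infty$ such that, for large $q$,*
$$\kappa_b\le s(b-b_q)\qquad\text{for all }b\ge b_q.$$

The proof is in Appendix A.1.

An observation belongs to about $m^{b-1}$ tuples. One can therefore hope to fit it to accuracy $\varepsilon$ when $m^{b-1}\varepsilon^{\kappa_b}$ is large. The next result, proved in Appendix A.2, achieves this with disjoint tuples for almost all observations.

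**Proposition 7 (Partition of the Sample)** *Let $\mu$ be regular. Fix $q\ge1$, $b\ge2$, $\eta>0$ and $a>0$ with $a\kappa_b<b-1$. There is a compact set $\Omega$, on which $\Psi_b$ has maximal rank, with the following property. With probability tending to one as $m\to\infty$, all but at most $\eta m$ observations can be divided into disjoint $b$-tuples, each within sup-distance $m^{-a}$ of $\Psi_b(\Omega)$.*

## 6. Sharp Rates

### 6.1 The Training Error

**Theorem 8 (Overfitting Law)** *Let $\mathcal F$ be as in Example 1 or 2, let $\mu$ be regular, and let $m,N\to\infty$.*

1. *$cN^{-2/(d-D)}\le R^*\le CN^{-2/(d-D)}$.*
2. *$R^*_{\rm emp}/R^*\to0$ in probability if and only if $N\log N/m\to\infty$.*
3. *If $N/m\to\gamma\in(0,1-D/d)$, then*
$$\frac{\log R^*_{\rm emp}}{\log m}\longrightarrow-\frac{2}{d-D-d\gamma}\qquad\text{in probability}.\tag{5}$$
4. *If $\liminf N/m>1-D/d$, then with probability tending to one some $f\in\mathcal F$ passes through all observations.*

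**Proof** *Part 1.* The lower bound is Proposition 4(1). For the upper bound, glue $cN$ parallel flats as in the proof of Proposition 5.

*Part 2.* Sufficiency is Proposition 5. If $N\log N=O(m)$ along a subsequence, use Proposition 4(2) with $\eta=\frac12$. Then $\xi=O(1/\log N)$, so $R^*_{\rm emp}\ge cN^{-2/s}$ with probability tending to one along that subsequence.

*Part 3.* The lower bound follows from Proposition 4(2) by letting $\eta\to0$.

For the upper bound, fix $0<\gamma'<\gamma$ and $0<a<1/(s-d\gamma')$, and put $b:=\lceil N_q/\gamma'\rceil$. Proposition 6 gives $b_q/b\to d\gamma'/s<1$ and
$$\limsup_{q\to\infty}\frac{\kappa_b}{b-1}\le s-d\gamma' .$$
Fix $q$ so large that $a\kappa_b<b-1$, and apply Proposition 7. Give each tuple its patch and each remaining observation a constant patch. For small $\eta$ and large $m$, the number of patches is at most
$$m/b+\eta m\le(\gamma'/N_q+\eta)m\le(1-\eta)N/N_q .$$
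Proposition 2 with $\varepsilon=m^{-a}$ yields $R^*_{\rm emp}\le Cm^{-2a}$. Let $\gamma'\to\gamma$ and $a\to1/(s-d\gamma)$.

*Part 4.* Fix a large $q$ with $N_q/b_q<\liminf N/m$, and take $b=b_q$. Now $\kappa_b=0$, so Proposition 7 applies with $a=1$. For small $\eta$ the number of patches is again at most $(1-\eta)N/N_q$.

The map $\Psi_b$ is a submersion on the compact set $\Omega$. Hence there is $r>0$ such that $\Psi_b$ has a continuous right inverse on the sup-norm ball of radius $2r$ about each point of $\Psi_b(\Omega)$. These inverses can be chosen with values in one bounded set.

Let $x\in(\mathbb R^d)^m$ be the sample, and suppose $1/m\le r$. For each $y$ with $\|y-x\|_\infty\le r$, the right inverses provide patches and latent points that fit the tuples of $y$ exactly. Constant patches fit its remaining entries. Glue all these with $\varepsilon=1/N\le r$, and let $G(y)$ list the values of the resulting manifold at the corresponding latent points.

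The map $G$ is continuous and $\|G(y)-y\|_\infty\le r$. By Brouwer's theorem, $y\mapsto x+y-G(y)$ has a fixed point. At this point $G(y)=x$. ■

The penalized problem behaves in the same way.

**Corollary 9 (Penalized Manifolds)** *Let $\mu$ be regular, and let $f_\lambda$ be a global minimizer of $R_{\rm emp}+\lambda Q$ over $H^d$. Let $m\to\infty$ and $\lambda\to0$, and define $N$ as in Example 2 with $\Lambda=1/\lambda$. If $N\log N/m\to\infty$, then $R_{\rm emp}[f_\lambda]/R[f_\lambda]\to0$ in probability. If $N/m\to\gamma\in(0,1-D/d)$, then (5) holds for $R_{\rm emp}[f_\lambda]$.*

**Proof** Comparison with $f=0$ shows that $f_\lambda\in\mathcal F_{d/\lambda}$. With $\Lambda':=e^{-n}/\lambda$, optimality also gives $R_{\rm emp}[f_\lambda]\le\inf_{\mathcal F_{\Lambda'}}R_{\rm emp}+e^{-n}$. Both balls have effective size $(1+o(1))N$, so Theorem 8 applies to each. ■

### 6.2 Uniform Convergence

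Distribution-free bounds require a bounded cost. Let $R^\theta$ and $R^\theta_{\rm emp}$ be the expected and empirical means of $\phi_f:=\min\{1,\rho_f^2/\theta^2\}$, and put
$$\Delta^\theta_m(\mu):=\mathbf E\sup_{f\in\mathcal F}|R^\theta[f]-R^\theta_{\rm emp}[f]|.$$
For $\theta=\sqrt d$ the cost is the squared loss divided by $d$, provided the manifold meets the cube. By Theorem 8(1), the scale of the errors of a good manifold is $\theta_N:=c_0N^{-1/s}$. Here $c_0$ is the constant of Proposition 4 for the uniform distribution.

**Theorem 10 (Exact Order of the Deviation)** *Let $\mathcal F$ be as in Example 1 or 2, with $N$ large, and let $m\ge1$. For every distribution $\mu$ on $[0,1]^d$ and every $\theta\in[N^{-2},\sqrt d]$,*
$$\Delta^\theta_m(\mu)\le C\min\Big\{1,\sqrt{N\log N/m}\Big\}.$$
*For $\theta=\theta_N$,*
$$\sup_\mu\Delta^{\theta}_m(\mu)\ge c\min\Big\{1,\sqrt{N\log N/m}\Big\},$$
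*even if $\mathcal F$ is restricted to maps with $\sup\|f\|\le N^C$.*

**Proof** The upper bound is proved in Appendix A.3.

For the lower bound let $\mu_0$ be uniform, so that $R^\theta[f]\ge\frac12$ for all $f$. There is $a>0$ such that $\mathbf E\inf_fR^\theta_{\rm emp}[f]\le\frac14$ for large $N$ and all $m\le m_0:=\lfloor aN\log N\rfloor$. Otherwise, letting $a\to0$ would produce a sequence contradicting Proposition 5. Thus $\Delta^\theta_m(\mu_0)\ge\frac14$ for $m\le m_0$.

Now let $m>m_0$. Symmetrization at sample size $m_0$ gives points $y_1,\dots,y_{m_0}$ with
$$\mathbf E\sup_f\Big|\sum_i\epsilon_i\phi_f(y_i)\Big|\ge m_0/8,$$
where the $\epsilon_i$ are independent signs. Let $\mu$ draw one of these points uniformly. Attach independent signs to $m$ draws, and let $S_i$ be the sum of the signs of the draws with index $i$.

Put $t:=m/m_0$. Then $\mathbf ES_i^2=t$ and $\mathbf ES_i^4\le4t^2$, whence $\mathbf E|S_i|\ge\sqrt t/2$. The vector $(S_i)$ has the same law as $(\epsilon_i|S_i|)$. Reverse symmetrization and Jensen's inequality now give
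$$\Delta^\theta_m(\mu)\ge\frac1{2m}\mathbf E\sup_f\Big|\sum_iS_i\phi_f(y_i)\Big|-\frac1{2\sqrt m}\ge\frac1{32}\sqrt{\frac{m_0}m}-\frac1{2\sqrt m}.$$
This proves the claim for large $N$. ■

For curves in a regularization ball, $N\log N\sim\log\Lambda$. The order in Theorem 10 is then simply $\min\{1,\sqrt{\log\Lambda/m}\}$.

## 7. Relations to Other Work

### 7.1 Bounds from Covering Numbers

Kégl et al. (2000) and Smola et al. (2001) bound deviations by a single covering step. Maurer and Pontil (2010) treat linear decoders. Lee and Raginsky (2019) treat nonlinear ones through an entropy integral in the supremum norm, which gives the rate $m^{-1/2}$ for a fixed Gaussian ball. Our results concern the dependence on the size of the class.

By Kühn (2011), the supremum-norm entropy of $\mathcal F_\Lambda$ at a fixed scale has order $N\log\Lambda$. Theorem 10 replaces this by $N\log N$, which is smaller by a factor of order $\log\Lambda/\log\log\Lambda$.

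The subclass with $\sup\|f\|\le N^C$ lies within $e^{-n}$ of a space of dimension $O(N)$, so its entropy at scale $N^{-3}$ is $O(N\log N)$. For this subclass and the cost truncated at $\theta_N$, Proposition 3 of Smola et al. guarantees any fixed accuracy with $O(N\log N)$ observations. Theorem 10 shows that this sample size is optimal, including the logarithm. A related logarithm occurs in the VC dimension of unions of halfspaces (Csikós et al., 2019), for specially constructed point sets. In Theorem 8(2) it occurs for random samples from every bounded density.

### 7.2 Approximation and Interpolation

Kobayashi et al. (2024) give an asymptotic lower bound on the population error under Sobolev budgets. Arias-Castro et al. (2005) study how many random points a curve or surface of finite smoothness can contain.

Exact interpolation of general points is a classical problem in algebraic geometry, where parameter counts can fail (Landesman and Patel, 2016; Larson et al., 2024). For polynomial curves, the ratio $d/(d-1)$ of Proposition 6 is familiar from geometric interpolation (Höllig and Koch, 1995). We know of no earlier counterpart of (5), which describes the whole proportional regime below the interpolation threshold.

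Several ingredients are established ideas. Proposition 4(1) is an estimate of Vitushkin type (Yomdin and Comte, 2004). Counting polynomials along a parameterization is in the spirit of Bombieri and Pila (1989). The rank inequality in Proposition 3 is discussed by Alon (2009), and the use of Warren's theorem in Appendix A.3 follows Goldberg and Jerrum (1995).

## 8. Conclusion

For Gaussian principal manifolds, uniform convergence at the scale of the optimal error requires a sample of order $N\log N$. When $N$ is proportional to $m$ and the data have a bounded density, the least training error understates the expected error by a power of $m$. It reaches zero once $N/m$ exceeds $1-D/d$.

Three questions remain open. First, our manifolds may leave the data cube by a distance polynomial in $N$. Section 7 of Smola et al. (2001) works with manifolds inside a fixed ball. Proposition 4 and the upper bound of Theorem 10 hold under that restriction, but we have not shown that the constructions do. Second, the lower bound of Theorem 10 concerns the cost truncated at $\theta_N$, and the exact order for fixed $\theta$ may be smaller. Third, we do not know how much of the overfitting of a global minimizer is attained by alternating projection and adaptation.

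## Appendix A. Proofs

### A.1 Proof of Proposition 6

The differential of $\Psi_b$ at $(p,\zeta)$ is onto exactly when the map
$$g\mapsto\big(g(\zeta_i)\bmod\operatorname{Im}Dp(\zeta_i)\big)_{i\le b},\qquad g\in\Pi_q^d,\tag{6}$$
is onto. We construct such a point one latent coordinate at a time.

*One variable.* Let $V$ be a real vector space of dimension $r\ge2$. Put $\beta:=1-1/r$ and $I:=\lfloor(q-1)/\beta\rfloor$. Call a $V$-valued polynomial $\varphi$ of degree at most $q-1$ *good* if the following holds for every $1\le i\le I$: we have $\varphi(i)\ne0$, and the $V$-valued polynomials of degree less than $\beta i$ map onto $\bigoplus_{j=1}^iV/\mathbb R\varphi(j)$ by evaluation.

Goodness is a Zariski open condition, since the second requirement says that $(g,c)\mapsto(g(j)+c_j\varphi(j))_{j\le i}$ has full rank. To see that it can be met, choose a basis indexed by the residues $a$ modulo $r$, and put
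$$\varphi_a(z):=\prod_{1\le j\le I,\ j\not\equiv a}(z-j).$$
The degree is at most $\lceil\beta I\rceil\le q-1$, and $\varphi(j)$ is a nonzero multiple of $e_{j\bmod r}$. The first $i$ conditions prescribe each coordinate of $g$ at no more than $\lceil\beta i\rceil$ points. Lagrange interpolation achieves this with degree less than $\beta i$.

*Several variables.* Put $r_l:=d-l+1$, and define $\beta_l$ and $I_l$ accordingly. Choose polynomials $\varphi_1,\dots,\varphi_D:\mathbb R\to\mathbb R^d$ of degree at most $q-1$ successively. Require $\varphi_l$ to be good in each of the $r_l$-dimensional quotients
$$\mathbb R^d/E(t_1,\dots,t_{l-1}),\qquad E(t_1,\dots,t_j):=\operatorname{span}\{\varphi_1(t_1),\dots,\varphi_j(t_j)\},$$
where $1\le t_j\le I_j$. This is possible because finitely many nonempty Zariski open sets intersect.

Let $p(z):=\sum_l\int_0^{z_l}\varphi_l$, which belongs to $\Pi_q^d$. As latent points use
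$$T:=\{t\in\{1,2,\dots\}^D:(\beta_1t_1,\dots,\beta_Dt_D)\in(q-1)K\}.$$
The tangent space at $t\in T$ is $E(t)$, of dimension $D$. The product $\prod_l\beta_l$ telescopes to $s/d$, so $b_q:=|T|$ satisfies $b_q/N_q\to d/s$.

Fix $t\in T$. Goodness provides $d\times d$ matrix polynomials $G_l$ of degree less than $\beta_lt_l$ such that, for all $y\in\mathbb R^d$,
$$G_l(t_l)y-y\in E(t_1,\dots,t_l),\qquad G_l(j)y\in E(t_1,\dots,t_{l-1},j)\quad(1\le j<t_l).$$
Then $g(z):=G_1(z_1)\cdots G_D(z_D)y$ belongs to $\Pi_q^d$, and $g(t)\equiv y$ modulo $E(t)$.

Suppose that $t'\in T$ precedes $t$ lexicographically and first differs from it in position $l$. The factor $G_l(t'_l)$ maps into $E(t')$, and the factors to its left change a vector only by elements of $E(t')$. So $g(t')\in E(t')$. This triangular structure shows that (6) is onto, and hence $\kappa_{b_q}=0$.

Finally, place each further latent point at an element of $T$. Its own $D$ variables raise the rank by at least $D$, so the codimension grows by at most $s$. ■

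### A.2 Proof of Proposition 7

We use the fractional form of the Frankl–Rödl–Pippenger theorem (Kahn, 1996). For all $b$ and $\eta>0$ there is $\delta>0$ with the following property. Suppose the edges of a $b$-uniform hypergraph have nonnegative weights, with total weight at most 1 through each vertex and at most $\delta$ through each pair of vertices. Then there is a matching whose size is at least $1-\eta$ times the total weight.

It suffices to leave $O(\eta m)$ observations uncovered for small $\eta$, with an implied constant depending only on $b$. Put $\varepsilon:=m^{-a}$.

*Subtuples.* For $I\subset\{1,\dots,b\}$ let $\Psi_I$ consist of the corresponding components of $\Psi_b$. At a generic parameter, every $\Psi_I$ has its maximal rank $d|I|-\kappa_{|I|}$. Rank is submodular in $I$, so $\kappa_j$ is convex in $j$. Since $\kappa_1=0$,
$$a\kappa_j\le a\kappa_b\,\frac{j-1}{b-1}<j-1\qquad(2\le j\le b).\tag{7}$$
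Choose a small closed ball $\Omega_0$ of generic parameters such that, for every $I$, some $d|I|-\kappa_{|I|}$ coordinates of $\Psi_I$ form part of a coordinate system near $\Omega_0$.

*A distribution on fitted tuples.* Draw independently $(p,\zeta)$ uniformly from $\Omega_0$, $Y$ from $\mu$, and $U_1,\dots,U_b$ uniformly from $[-1,1]^d$. For a small fixed $\tau>0$ set
$$X_i:=Y+\tau p(\zeta_i)+\varepsilon U_i .$$
Let $\Omega$ be the compact set of all $(y+\tau p,\zeta)$ with $y\in[0,1]^d$ and $(p,\zeta)\in\Omega_0$. Translations and dilations preserve rank, so $\Psi_b$ has maximal rank on $\Omega$.

The density $\pi$ of $(X_1,\dots,X_b)$ vanishes at sup-distance greater than $\varepsilon$ from $\Psi_b(\Omega)$. By the choice of $\Omega_0$, its marginals satisfy
$$\pi_I\le(2\varepsilon)^{-d|I|}\sup_v\Pr\{\|\tau\Psi_I-v\|_\infty\le\varepsilon\}\le C\varepsilon^{-\kappa_{|I|}}.$$

Let $\varphi$ be the density of $\mu$. Translation is continuous in $L_1$, so $\|\pi_i-\varphi\|_1\le\eta^2$ for small $\tau$ and large $m$. Put $A_i:=\{\varphi\ge\eta,\ \pi_i\le(1+\eta)\varphi\}$. Then
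$$\Pr\{X_i\notin A_i\}\le(\eta+\eta^2)+\tfrac{1+\eta}{\eta}\,\eta^2\le4\eta .$$

Define $W(x):=\pi(x)/\prod_i\varphi(x_i)$ on $\prod_iA_i$, and $W:=0$ elsewhere. Let $W_I$ be its conditional expectation under $\mu^b$ given the entries in $I$. We have $1-4b\eta\le\mathbf EW\le1$ and $W_{\{i\}}\le1+\eta$. Moreover $W_I\le\eta^{-|I|}\pi_I$, so (7) gives
$$\mathbf EW_I^2\le C\varepsilon^{-\kappa_{|I|}}=o(m^{|I|-1})\qquad(|I|\ge2).\tag{8}$$

*Weights on the sample.* Form $b$ disjoint groups of $t:=\lfloor m/b\rfloor$ observations. An edge $e$ takes one observation from each group and has weight $\omega(e):=W(x_e)/t^{b-1}$. Write $\deg(v)$ and $\deg(u,v)$ for the total weights through a vertex and through a pair.

At most $t^{2b-|I|}$ pairs of edges agree exactly in the positions $I$. For each such pair, $\mathbf E\,\omega(e)\omega(e')=t^{2-2b}\mathbf EW_I^2$. By (8), the pairs that share at least two vertices contribute $o(m)$ in total. Edges that share only $v$ are independent given $x_v$. Consequently
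$$\mathbf E\sum_{u\ne v}\deg(u,v)^2=o(m),\qquad \sum_v\mathbf E\operatorname{Var}(\deg(v)\mid x_v)=o(m).\tag{9}$$
Also $\mathbf E(\deg(v)\mid x_v)\le1+\eta$. The total weight has mean $t\,\mathbf EW$ and variance $O(m)$.

Delete all edges through a vertex with $\deg(v)>1+2\eta$ or through a pair with $\deg(u,v)>\delta$. At such a vertex, $\deg(v)$ is at most $3\eta^{-2}$ times its squared deviation from the conditional mean. At such a pair, $\deg(u,v)\le\deg(u,v)^2/\delta$. By (9), the expected deleted weight is $o(m)$.

Divide the remaining weights by $1+2\eta$. They satisfy the hypotheses of Kahn's theorem, and with probability tending to one their sum is at least $(1-O(\eta))t$. Applied to the edges of positive weight, the theorem gives the required tuples. ■

### A.3 Proof of the Upper Bound in Theorem 10

We first show that the functions $\rho_g$, with $g$ a polynomial map of degree at most $j$ and $j\ge2$, have pseudo-dimension at most $Cj^D\log j$. Two classical facts are needed.

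- The discriminant of forms of degree $r\ge2$ in $i+1$ variables is a nonzero polynomial of degree $(i+1)(r-1)^i$ in the coefficients. It vanishes on forms with a singular projective zero (Gelfand et al., 1994).
- The complement of the zero sets of $T\ge\nu$ polynomials of degree at most $r$ on $\mathbb R^\nu$ has at most $(4erT/\nu)^\nu$ connected components (Warren, 1968).

For a polynomial $G$ of degree at most $2j$ on $\mathbb R^D$, let $\mathcal D(G)$ be the product, over all $3^D$ faces of $\mathcal Z$, of the discriminants of its restrictions homogenized to degree $2j$. For a vertex the factor is the value of $G$ there. Then $\mathcal D$ is a nonzero polynomial of degree at most $Cj^D$. If $\min_{\mathcal Z}G=0$, a minimizer is a singular zero on the face containing it in its relative interior, so $\mathcal D(G)=0$.

Suppose the inequalities $\rho_g(x_i)<t_i$, $1\le i\le T$, realize all $2^T$ patterns. Select one $g$ for each pattern, and decrease the $t_i$ slightly to remove equalities. Put
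$$G_{i,g}(z):=\|x_i-g(z)\|^2-t_i^2+G_0(z).$$
Here $G_0$ is a small generic polynomial of degree at most $2j$. It is chosen so that, for all $i$ and all selected $g$, the sign of the minimum is unchanged and $\mathcal D(G_{i,g})\ne0$.

The maps $g\mapsto\mathcal D(G_{i,g})$ are polynomials of degree at most $Cj^D$ in $\nu\le Cj^D$ variables. The signs of $\min_{\mathcal Z}G_{i,g}$ are constant on each component of the complement of their zero sets. Hence either $T<\nu$ or $2^T\le(Cj^DT/\nu)^\nu$. In both cases $T\le Cj^D\log j$.

The same bound holds for the functions $\phi_g$, which are obtained from $\rho_g$ by a fixed nondecreasing transformation. A $[0,1]$-valued class of pseudo-dimension at most $T\ge1$ has $L_2$ entropy at most $CT\log(e/\varepsilon)$ under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7).

For $0<\varepsilon\le1$, apply Proposition 1 with accuracy $\min\{e^{-n},\varepsilon\theta/4\}$. This approximates each $\phi_f$ uniformly to within $\varepsilon/2$. Since $\theta\ge N^{-2}$, the degree needed is $j\le Cn\log(e/\varepsilon)$. The entropy of $\{\phi_f:f\in\mathcal F\}$ in any empirical $L_2$ metric is therefore at most
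$$CN\log N\,\log^{D+2}(e/\varepsilon).$$
Its square root is integrable over $(0,1]$. Symmetrization and Dudley's entropy integral give $\Delta^\theta_m(\mu)\le C\sqrt{N\log N/m}$, and trivially $\Delta^\theta_m(\mu)\le1$. ■
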